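# A Tower Lower Bound for Last-Iterate Convergence of FTRL with Reference Points in the Ultimatum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The ultimatum game is the basic model of two agents dividing a surplus, and plain online learning is known to settle at an equilibrium in it. Kamp, Liebman and Fish proved this for Follow-the-Regularized-Leader (FTRL) with a Euclidean regularizer centered at the origin, and bounded the convergence time by a tower of exponentials. They doubted that the bound is tight, and their experiments converged quickly for other centers, or *reference points*, as well. We show that a tower is unavoidable once the reference points may be strategies of the game. For infinitely many grid sizes $D$, FTRL can be more than $1/10$ from equilibrium after a number of rounds that is a tower of twos of height at least $D^{1/30}$. The proposer's reference point is a pure strategy, the responder's is a mixed strategy, the learning rate is fixed and inverse polynomial in $D$, and every input number has $O(\log D)$ bits. The dynamics converge for all reference points, so the convergence time is always finite but has no elementary bound. The result assumes exact arithmetic and does not cover the case in which both reference points are zero.

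## 1 Introduction

Agents who bargain repeatedly over wages or prices have to learn what to offer and what to accept. In the *ultimatum game*, a firm proposes a division of a surplus and a worker takes it or leaves it. Every division is a Nash equilibrium (NE) outcome, so a prediction has to come from a model of learning. Such a prediction is useful only if learning settles in a reasonable time.

Kamp, Liebman and Fish [9] showed that learning does settle. Suppose the offers lie on a grid of mesh $1/D$ and both agents run Euclidean FTRL with reference point $\mathbf 0$. Then the strategy profile is an $\epsilon$-NE in every round from some point on. For learning rates at most 1, their bound on this point is an exponential tower whose height is linear in $D$.

The tower comes from counting bits. The worker's strategy might lie extremely close to a value at which the firm is indifferent between two offers. The only control on this distance is the bit length of the current state, and each long delay lengthens the state. This looks like an artifact of the proof, and the authors expected that it could be improved. They also suggested extending their theory to other reference points, since all their experiments with zero or pure-strategy reference points converged within 8000 rounds.

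Our main result is that **when the reference points may be pure or mixed strategies, the worst-case convergence time of Euclidean FTRL in the ultimatum game is at least a tower of height $D^{\Omega(1)}$**. The feedback that the bit-counting argument guards against really occurs: a long delay produces an exponentially small payoff difference, which produces the next delay. The bound holds for infinitely many $D$, at the constant accuracy $\epsilon=1/10$, with a fixed inverse-polynomial learning rate and input numbers of $O(\log D)$ bits. We also check that convergence itself holds for all reference points. So the convergence theorem of [9] extends as its authors hoped, but no elementary rate extends with it.

Section 2 compares this with earlier lower bounds, and Section 3 describes the game and the algorithm. Section 4 states the theorems, outlines the construction and discusses its limits. The proofs are in the appendices.

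## 2 Related Work

Learning in the ultimatum game has been studied at least since Gale, Binmore and Samuelson [7], who used noisy replicator dynamics. Kamp and Fish [8] analyzed a variant of FTRL in this game. The closest work is [9], and we take from it both the model and one ingredient. Its Lemmas 13–15 reduce the dynamics on two offers to a linear recurrence with a saddle point, and note that a trajectory on the stable line converges geometrically. We make one trajectory land exactly on the stable lines of many such saddles in turn.

Several lower bounds use the fact that an action with a large accumulated deficit stays unplayed long after it becomes a best response. Panageas et al. [10] use this for an exponential lower bound on fictitious play in potential games. Cai et al. [4] use it to show that optimistic FTRL needs $\Omega(1/\delta)$ rounds in $2\times2$ zero-sum games with a payoff parameter $\delta$. Anagnostides et al. [1] prove a $2^{\Omega(n\log n)}$ bound for FTRL in $n\times n$ potential games, and a doubly exponential bound for fictitious play with many players. The same authors show that continuous-time FTRL can fail to converge on a smooth non-analytic objective [2]. Our Lemma 5 is another use of this inertia.

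Chains of saddles appear in Du et al. [6], where each saddle multiplies the running time of gradient descent by a constant. In our chain each saddle exponentiates it. Finally, replicator dynamics in suitable matrix games can simulate Turing machines [3], and online gradient descent can simulate polynomial-space computation [5]. All these constructions design the payoffs or the losses. Our payoffs are those of the ordinary ultimatum game, in which convergence is guaranteed.

## 3 Preliminaries

**Normal form ultimatum game.** We use the notation of [9]. Let $\mathcal A=\{0,\frac1D,\dots,1\}$. In the game $\mathcal G^{(1)}$, the firm $f$ chooses an offer $a\in\mathcal A$ and the worker $w$ chooses an acceptance threshold $\tau\in\mathcal A$. If $\tau\le a$, the firm receives $b(a)=1-a$ and the worker receives $a$. Otherwise both receive $0$. A mixed profile is an $\epsilon$-NE if neither agent can gain more than $\epsilon$ by deviating.

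**Follow-the-Regularized-Leader.** The agents start from strategies $x_f^{(1)},x_w^{(1)}\in\Delta(\mathcal A)$. Let $U_i^{(t)}$ list the total expected utility of each action of agent $i$ against the opponent's strategies in rounds $1,\dots,t$. Given a learning rate $\eta>0$ and reference points $\alpha_f,\alpha_w$, *Algorithm 1* plays

$$x_i^{(t+1)}=\arg\max_{x\in\Delta(\mathcal A)}\ \eta\langle U_i^{(t)},x\rangle-\tfrac12\|x-\alpha_i\|_2^2 .\tag{1}$$

Equivalently, it projects the *score* vector $\alpha_i+\eta U_i^{(t)}$ onto the simplex.

**Convergence time.** As in [9], this is the least $t_\epsilon$ such that $(x_f^{(t)},x_w^{(t)})$ is an $\epsilon$-NE for all $t\ge t_\epsilon$. We write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

## 4 Last-Iterate Convergence Can Take a Tower of Rounds

We first record that reference points never prevent convergence. The short proof is in Appendix A.

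**Theorem 1.** *Suppose the agents use Algorithm 1 in $\mathcal G^{(1)}$ with any $D$, any $\eta>0$, any $\alpha_f,\alpha_w\in\mathbb R^{\mathcal A}$ and any initial strategies. Then $t_\epsilon$ is finite for every $\epsilon>0$.*

Our main theorem shows how large this finite time can be. It is proved in Appendix B.

**Theorem 2.** *Let $m$ be a sufficiently large integer, $D=100m^{21}(m^8+1)$ and $\eta=m^{-10}$. There are a pure strategy $\alpha_f$, a mixed strategy $\alpha_w$ with $\|\alpha_w\|_\infty\le\eta^2$, and initial strategies $x_f^{(1)},x_w^{(1)}$, all with rational entries of $O(\log D)$ bits, with the following property. Under Algorithm 1 in $\mathcal G^{(1)}$, there is a $T\ge\operatorname{tow}(m)$ such that the profile is not a $\frac1{10}$-NE in any of the rounds $T,\dots,2T$.*

Since $m\ge D^{1/30}$, no tower of fixed height in $D$, $1/\eta$, $1/\epsilon$ and the bit length bounds $t_\epsilon$ over these reference points. The failure is also a long one, covering half of the first $2T$ rounds.

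We outline the proof. The worker's probabilities on low thresholds are governed by one nondecreasing number, which we call the *level*. The payoff of an offer below all those played so far is a fixed piecewise linear function of the level, and $\alpha_w$ lets us design these functions. The firm moves down through $m$ stages of five offers each, $P>S>Q>C>R$. A stage that begins around round $t$ has four steps.

1. The firm moves to $P$, keeping a small probability on $S$. The state lies exactly on the stable line of a saddle, so it converges geometrically.
2. The offer $Q$ is now better than $P$, but it needs $\Omega(t/m^2)$ rounds to recover its deficit. When it does, it interrupts the convergence and leaves an error of size $2^{-\Omega(t/m^2)}$.
3. This error passes into the score of $C$. The firm plays $C$ in a single round, with a probability that exceeds a designed value by a multiple of the error.
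4. As a result, $R$ beats $Q$ by a positive amount of size $2^{-\Omega(t/m^2)}$. The firm waits $2^{\Omega(t/m^2)}$ rounds before it moves to $R$.

The main difficulty is to repeat step 1. It requires an exact equality, but by then the state has an enormous bit length, and we have only $O(\log D)$ bits per parameter to correct it. Two features solve this. First, $P$ and $S$ earn exactly the same payoff from the end of a start-up phase until their stage begins, so their score difference ignores the history. The same holds for $Q$ and $C$. Second, when $P$ or $Q$ is first played, the projection removes all higher thresholds in one step. This resets the level to a known value.

**Scope.** Theorem 2 does not show that the bound of [9] for $\alpha_f=\alpha_w=\mathbf 0$ is tight. It shows that an elementary bound must use some property of the reference points, such as the monotonicity of the worker's probabilities in Lemma 1 of [9]. Our $\alpha_w$ is mixed, so the case of two pure reference points is not covered either. The theorem concerns the time after which play *stays* near equilibrium, and our trajectory passes through approximate equilibria much earlier. It relies on exact arithmetic, and we make no claim about perturbed instances. We do not know whether the height can be made linear in $D$.

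## A $\mathcal G^{(1)}$ Under Algorithm 1 Converges for All Reference Points

### A.1 Set-up and the Projection

By the KKT conditions, the projection of a score vector $s$ gives action $a$ probability $(s(a)-\mu)_+$, where $\mu$ is the unique number that makes these sum to 1. We say that $a$ *trails* $a'$ by $s(a')-s(a)$. The formula gives the following claim, which we use throughout.

**Claim 1.** *An action that trails another by at least 1 has probability 0. If $v=\frac12(1+s(a)-s(a'))\in[0,1]$, and every other action has score at most $s(a)-v=s(a')-(1-v)$, then $a$ has probability $v$ and $a'$ has probability $1-v$.*

### A.2 Convergence to $\epsilon$-NE

*Proof of Theorem 1.* Let $F_t(a)=\sum_{\tau\le a}x^{(t)}_{w,\tau}$. The worker's utility is nonincreasing in $\tau$. So for $t\ge2$, the change in the worker's $s(\tau)-\mu$ from round $t$ to round $t+1$ is nonincreasing in $\tau$. The probabilities therefore weakly rise on an initial segment of thresholds and weakly fall on the rest. Hence $F_{t+1}\ge F_t$, and $x_w^{(t)}$ converges.

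An offer that is not a best response to the limit eventually trails one that is by at least 1. So the firm's gain from deviating tends to 0.

The worker's gain from deviating is $\sum_a a\,x^{(t)}_{f,a}(1-F_t(a))$. Fix $a>0$ with $\lim F_t(a)<1$. Some $\tau>a$ has positive limiting probability, so it eventually trails threshold $0$ by less than 1. But it trails by at least $\alpha_{w,0}-\alpha_{w,\tau}+\eta a\sum_{k<t}x^{(k)}_{f,a}$. Thus $x_{f,a}^{(t)}\to0$, and every term of the worker's gain tends to 0. ∎

## B $\mathcal G^{(1)}$ Under Algorithm 1 Can Need a Tower of Rounds

We define the instance, show that most offers can be ignored, analyze one stage, and then prove Theorem 2. Asymptotic notation refers to $m\to\infty$ and is uniform over the stages. A rational is *short* if its numerator and denominator have $O(\log m)$ bits.

### B.1 The Instance

Besides $\eta=m^{-10}$ and $D$, we use

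$$d=\tfrac1{100m},\qquad K=m^8,\qquad \rho=\tfrac1K,\qquad N=m^{28}=K/\eta^2,\qquad \sigma=m^{-20},$$

$$\delta_0=m^{-50},\qquad W=\tfrac1{8\delta_0},\qquad J=m^{19},\qquad \omega=\tfrac12\eta d^2 .$$

**Target lines.** The payoff functions will approximate the following lines. Let $b_\ell=\frac14+\ell d$ for $0\le\ell\le3m$, and let $b_{3m+1}=\frac12$. Let $V_\ell=0$ if $3\mid\ell$, and $V_\ell=d^2$ otherwise. Put $\zeta_0=\frac1{20}$ and $\zeta_{3m+2}=1$. For $0\le\ell\le 3m$, let $\zeta_{\ell+1}-\zeta_\ell$ be $(b_{\ell+1}-b_\ell-V_\ell)/b_{\ell+1}$, rounded down to a multiple of $m^{-4}$. The lines $\psi_\ell(z)=b_\ell(1+z-\zeta_\ell)$ satisfy

$$\psi_{\ell+1}(z)-\psi_\ell(z)=V_\ell+(b_{\ell+1}-b_\ell)(z-\zeta_\ell)+O(m^{-4}).\tag{2}$$

All increments $\zeta_{\ell+1}-\zeta_\ell$ are at least $3d$, and those with $\ell<3m$ are at most $4d$. Since $b_{3m}=0.28$,

$$\zeta_{3m}\to0.05+\ln1.12=0.1633\ldots,\qquad \zeta_{3m+1}\to0.6033\ldots\tag{3}$$

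We abbreviate $y_j=\zeta_{3j-1}$.

**Marked offers.** We mark the offers

$$Q_0>R_0>P_1>S_1>Q_1>C_1>R_1>\dots>P_m>S_m>Q_m>C_m>R_m>Z .$$

The offers $P_j,S_j$ have *rank* $3j-1$, the offers $Q_j,C_j$ have rank $3j$, the offer $R_j$ has rank $3j+1$, and $Z$ has rank $3m+2$. Let $L_\ell$ be the highest offer of rank $\ell$. For $j\ge1$, we call $(P_j,S_j)$ and $(Q_j,C_j)$ the *pairs* of stage $j$.

Set $Z=(N-1)/D$. For any other marked $X$ of rank $\ell$, set $b(X)=b_\ell/(1+\rho)$ if $X$ is the first member of a pair, and $b(X)=b_\ell$ otherwise. All these offers lie in $\mathcal A$. For $X\ne Z$, let $X^-$ be the next lower marked offer. The *cell* of $X$ is the set of thresholds in $(X^-,X]$.

**Counts.** We choose integers $n(X)$ from the bottom up, starting with $n(Z)=N$. For a pair $(X,X')$, let $n(X)=(1+\rho)n(X')$. For every other $X$, choose $n(X)-n(X^-)\in[m^{24},2m^{24}]$, subject to two conditions:

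- $n(C_j)$ is a multiple of $K$.
- $\tilde n_j:=n(S_j)+K+2K^2$ equals $K(K+2)ABk^2$ for some integer $k$, where $A=S_j/d$ and $B=b(S_j)/d$.

Here $A$ and $B$ are integers and $K(K+2)AB=O(m^{18})$. Consecutive numbers of the required form below $2N$ therefore differ by $O(m^{23})$, so the choice is possible. Both conditions make $\rho\, n(X')$ an integer, and $n(X)=N(1+O(m^{-3}))$ for all $X$. The second condition also makes

$$\kappa_j:=\frac{\eta^2S_j\,b(S_j)\,\tilde n_j}{K+2}=(\eta\, d\,m^4ABk)^2\tag{4}$$

a rational square. As $\kappa_j=(1+o(1))S_jb(S_j)$, the number $\lambda_j=1-\sqrt{\kappa_j}$ is a short rational in $(0.5,0.6)$.

**Onsets.** Each threshold $\tau$ receives an *onset* $o_\tau\le1$, the level at which it starts to get probability. The $N$ thresholds $\tau\le Z$ have onset $0$. In the cells we use three kinds of thresholds, described next. They occupy the top of their cell, with onsets nonincreasing in $\tau$. All remaining thresholds have onset $1$.

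*Starter thresholds* will create a score difference of almost 1 inside each pair. They lie in the cells of first members of pairs, and their onset is

$$\bar z=\zeta_0+(1-m^{-15})\frac{N}{\eta WJ}=\zeta_0+\Theta(m^{-31}).$$

Let $c(X)$ be the number of starter thresholds at or below $X$. For each pair $(X,X')$, from the bottom up, take the least $c(X)$ with $b(X)c(X)-b(X')c(X')\ge J$. Then $0<c(X)-c(X')\le\rho c(X')+5J$. So $c(X)=O(mJ)$, and each cell has $O(J)$ starter thresholds.

*Switch thresholds* break the ties inside the pairs at the right moment. Those of stage $j$ are as follows, with $p_j$ fixed below.

| Cell | Number | Onset |
|---|---|---|
| $P_j$ | $e_j=2\rho\tilde n_j-\rho n(S_j)$ | $p_j$ |
| $Q_j$ | $K$ | $y_j-2\sigma$ |
| $Q_j$ | $2K$ | $y_j$ |
| $C_j$ | $2K^2$ | $y_j-\sigma$ |

*Base thresholds* supply the rest of the payoff functions. Let $\Lambda_X$ be an affine function of slope $n(X)/N$, with $\Lambda_Z(z)=z$ and with $\Lambda_X=(1+\rho)\Lambda_{X'}$ for each pair $(X,X')$. Define

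$$\Phi_X(z)=\Lambda_X(z)+\frac{c(X)}N(\bar z-z)_++\frac1N\sum_{\text{switch }\tau\le X}(z-o_\tau)_+,\qquad \varphi_X=b(X)\Phi_X .\tag{5}$$

These will be the acceptance probability and the payoff of $X$ at level $z$. To fix the intercepts, put $n_j'=n(C_j)+2K^2$, $q_j'=\rho n(C_j)+3K$, and

$$h_j=\frac{b(S_j)\tilde n_j\sigma}N,\qquad g_j=\frac{\eta h_j}{2\sqrt{\kappa_j}},$$

$$h_j'=b(Q_j)\eta^2(\zeta_{3j}-y_j),\qquad g_j'=\frac{\eta h_j'}4,\qquad \chi_j=\frac{N\eta C_jq_j'}{n_j'+q_j'} .$$

Thus $h_j=\Theta(m^{-20})$, $h_j'=\Theta(m^{-21})$ and $\chi_j=(1+o(1))C_j/\eta$. For $j=m,\dots,1$ in turn, determine the intercepts of $\Lambda_{R_j},\Lambda_{Q_j},\Lambda_{S_j}$ and then the onset $p_j$ by

$$\varphi_{R_j}(\zeta_{3j}+\chi_jg_j')=b(Q_j),\qquad \Phi_{Q_j}(\zeta_{3j})=1,\qquad \varphi_{S_j}(y_j)=b(P_j),\qquad \Phi_{P_j}(y_j-\sigma)=1.\tag{6}$$

Determine the last two intercepts by

$$\varphi_{R_0}(\zeta_0)=\tfrac14+\delta_0,\qquad\Phi_{Q_0}(\zeta_0)=1.\tag{7}$$

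Finally, add base thresholds to the cell of $X$ until its base and starter thresholds number $n(X)-n(X^-)$. Give the base thresholds the common onset for which $\frac1N\sum(z-o_\tau)$, summed over these two kinds, equals $\Lambda_X(z)-\Lambda_{X^-}(z)$.

**Lemma 1.** *The construction is well defined, all onsets are short, and the following hold for $z\in[\zeta_0,1]$.*

*(a) $\sigma K/2<y_j-\sigma-p_j<2\sigma K$.*

*(b) If $X$ has rank $\ell$, then $\Lambda_X(z)$ and $\Phi_X(z)$ both equal $1+z-\zeta_\ell+O(m^{-3})$.*

*(c) Base onsets lie in $[1-m^4,\zeta_0]$, and $\Phi_X(z)=\frac1N\sum_{\tau\le X}(z-o_\tau)_+$.*

*(d) At most one eighth of the thresholds in each cell are used.*

*Proof.* (a) By downward induction, the switch thresholds of a later stage $i$ have onsets $y_i-O(m^{-12})$, so they do not enter (6). The third equation of (6) says $(1+\rho)\Phi_{S_j}(y_j)=1$. The function $\Phi_{S_j}$ has slope $\tilde n_j/N$ on $[y_j-\sigma,y_j]$, and $\Phi_{S_j}(y_j)-\Lambda_{S_j}(y_j-\sigma)=\sigma(\tilde n_j+K)/N$. So the fourth equation reads

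$$e_j(y_j-\sigma-p_j)=\sigma\big(\tilde n_j+\rho(\tilde n_j+K)\big).\tag{8}$$

Now use $\rho\tilde n_j\le e_j<2\rho\tilde n_j$. Every intercept and onset comes from $O(1)$ arithmetic operations on short numbers, so it is short.

(b) The last two terms of $\Phi_X$ in (5) are $O(m^{-7})$, and the slope of $\Lambda_X$ is $1+O(m^{-3})$. By (6), (7) and the definition of $\zeta_{3j+1}$, the claim holds at one point for each rank. Hence it holds on the whole interval.

(c) Suppose $X$ has rank $\ell$ and is not the first member of a pair. Then $\Lambda_X-\Lambda_{X^-}=\zeta_{\ell+1}-\zeta_\ell+O(m^{-3})\in(0,1)$. This is shared by at least $m^{24}$ base thresholds, so $0<z-o_\tau\le m^4$.

For a pair $(X,X')$, the cell of $X$ has $(1+o(1))\rho N$ base thresholds. They share $\rho\Lambda_{X'}(z)+O(J/N)$, so $z-o_\tau=\Lambda_{X'}(z)+o(1)\in(0,2)$.

The formula for $\Phi_X$ now follows from $(z-\bar z)_+=(z-\bar z)+(\bar z-z)_+$.

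(d) The cell of a first member has $\Omega(\rho D)=\Omega(m^{21})$ thresholds and uses $O(m^{20})$. Any other cell has $\Omega(dD)=\Omega(m^{28})$ and uses $O(m^{24})$. ∎

**Lemma 2.** *The payoff functions satisfy the following.*

*(a) If $1\le\ell\le3m+1$ and $\zeta_0\le z\le\zeta_{\ell-1}+d$, then $\varphi_X(z)\le\varphi_{L_\ell}(z)-d^2/2$ for every $X$ of rank greater than $\ell$. For $\ell=3m+1$ the margin is at least $0.116$.*

*(b) If $L_\ell$ belongs to a pair and $z=\zeta_{\ell-1}+O(m^{-3})$, then $\varphi_{L_\ell}(z)=b(L_{\ell-1})+(1+o(1))d^2$.*

*(c) For a pair $(X,X')$ of stage $j$ and $\zeta_0\le z\le y_j-d$,*
$$\varphi_X(z)-\varphi_{X'}(z)=\big(b(X)c(X)-b(X')c(X')\big)(\bar z-z)_+/N .$$

*(d) On $[y_j-\sigma,y_j]$ we have $b(P_j)-\varphi_{S_j}(z)=h_j(y_j-z)/\sigma$.*

*(e) The function $\varphi_{Q_j}-\varphi_{C_j}$ is nonnegative on $[\bar z,\zeta_{3j}]$, and equals $b(Q_j)\eta^2|z-y_j|$ on $[y_j-\sigma,\zeta_{3j}]$.*

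*Proof.* By Lemma 1(b), $\varphi_X=\psi_\ell+O(m^{-3})$ for $X$ of rank $\ell\le3m+1$. With (2), this gives (b).

For (a), let $\ell\le k\le3m$. Then $z-\zeta_k\le-2d$, so (2) gives $\psi_{k+1}(z)-\psi_k(z)\le-d^2+O(m^{-4})$. Also $\varphi_Z(z)\le z$. The function $\psi_{3m+1}(z)-z$ is decreasing, and by (3) its value at $\zeta_{3m}+d$ tends to $0.28-0.1633\ldots>0.116$.

For a pair, $b(X)\Lambda_X=b(X')\Lambda_{X'}$. Every switch threshold at or below $X$ has onset above $y_j-d$, so (5) gives (c). Part (d) follows from (6) and the slope $\tilde n_j/N$. For (e), equation (5) and $K/N=\eta^2$ give

$$\varphi_{Q_j}(z)-\varphi_{C_j}(z)=b(Q_j)\eta^2\big[(z-y_j+2\sigma)_+-2(z-y_j+\sigma)_++2(z-y_j)_+\big].\qquad∎$$

**Reference points.** Let $\alpha_f$ be the pure strategy $Q_0$. Put

$$Y=\frac1N\sum_{\tau>Z}(1-o_\tau)=\Phi_{Q_0}(1)-1=0.95+o(1).$$

Let $\alpha_{w,\tau}=(1-o_\tau)/N$ for $\tau>Z$, and $\alpha_{w,\tau}=(1-Y)/N$ for $\tau\le Z$. This is a mixed strategy with entries at most $m^{-24}$. By (8), the numbers $e_jp_j$ have a short common denominator. So $Y$ is short by (5), and so are all entries of $\alpha_w$.

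**Initial strategies.** In round 1 the firm offers $Z$ with probability $Y/(N\eta Z)=o(1)$, and offers $0$ otherwise. After this round, the score of every threshold $\tau$ is $(1-o_\tau)/N$.

The worker's initial strategy has two *tuning parameters* for each pair $(X,X')$:

$$\theta_X\in\{0,\tfrac\omega{10},\tfrac{2\omega}{10},\dots,3\omega\},\qquad r_X\in[0,2m^{-15}].$$

It is supported on the marked values. It accepts each marked offer $a$ with probability $\pi(a)/b(a)$, where

$$\pi(Q_0)=\tfrac14,\qquad\pi(R_j)=\pi(Z)=\tfrac18,\qquad \pi(X)=\tfrac18+\frac{2\theta_X}\eta,\qquad\pi(X')=\pi(X)-\frac{r_X}\eta .$$

This defines a distribution. Indeed, the acceptance probability is 1 at $Q_0$ and does not increase from $X$ to $X'$. It drops by $\Omega(d)$ between consecutive ranks, while tuning changes it by $O(d^2)$.

We will fix the tuning parameters one at a time. Each lemma below holds for all values of those not yet fixed. The parameters change only first-round payoffs, and the score of an offer that is not played does not affect the projection. So a later choice never alters play that has already been analyzed.

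### B.2 The Level and the Unplayed Offers

From now on, an offer is *played* if it has positive probability in a round $t\ge2$. Let $s_t=\alpha_f+\eta U_f^{(t-1)}$ be the firm's scores in round $t$. A difference of two scores changes by at most $\eta$ per round.

Let $M_t(a)=\sum_{k=2}^{t-1}x_{f,a}^{(k)}$. The projection formula gives a unique *level* $z_t$ with

$$x^{(t)}_{w,\tau}=\frac1N\Big(z_t-o_\tau-N\eta\sum_{a<\tau}aM_t(a)\Big)_+ .\tag{9}$$

Call a marked offer $X\neq Z$ *settled* in round $t$ if $X=Q_0$ or $M_t(X)\ge m^{-13}$.

**Lemma 3.** *Suppose only marked offers have been played before round $t$. Then $\zeta_0=z_2\le\dots\le z_t\le1$, and the following hold.*

*(a) If no offer below the marked offer $X$ has been played before round $t$, then $X$ is accepted with probability $\Phi_X(z_t)$ and earns $\varphi_X(z_t)$.*

*(b) A settled offer is accepted surely, and playing it does not change the worker's strategy.*

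*Proof.* Equation (7) gives $z_2=\zeta_0$. The subtracted sums in (9) only grow, so the level cannot fall. The thresholds $\tau\le Z$ have total probability $z_t$, so $z_t\le1$. Part (a) follows from Lemma 1(c).

For (b), thresholds above $Q_0$ have onset 1. For a threshold above any other settled $X$, the last term in (9) is at least $N\eta m^{-13}/2=m^5/2>z_t-o_\tau$. In both cases the thresholds above $X$ have probability 0, and playing $X$ affects only their terms in (9). ∎

We will use two consequences. First, a settled offer earns more than every higher offer, so a higher offer that trails it by at least 1 is never played again.

Second, suppose the firm plays $X$ with probability $x$ and a settled offer otherwise. Suppose the worker's probability is carried by $n$ thresholds at or below $X$ and $q$ above it. Then

$$z_{t+1}=z_t+N\eta Xx\,\frac q{n+q},\tag{10}$$

and each of the $q$ thresholds loses probability $\eta Xx\,n/(n+q)$. This update preserves the total in (9). It is therefore correct whenever the bracket in (9) is nonnegative for these $n+q$ thresholds and nonpositive for all others, both before and after the update.

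**Lemma 4.** *The firm plays the pure strategy $Q_0$ in all rounds $2\le t\le W/2$, and it never plays an unmarked offer.*

*Proof.* We first show that each unmarked offer $a$ earns at least $1/(20D)$ less than some fixed mixture of marked offers, in every round $t\ge2$ before which only marked offers were played. Recall that $z_t\ge1/20$.

If $a>Q_0$, compare with $Q_0$. If $a=Z-i/D$ with $i\ge1$, then $a$ earns $(b(Z)+i/D)(1-i/N)z_t\le b(Z)z_t-z_t/D$.

Otherwise $a=X-i/D$ lies strictly between $X^-$ and $X$. Let $k$ be the number of used thresholds in the cell of $X$. If $i\ge k$, then $a$ and $X^-$ are accepted equally often, and we compare with $X^-$.

Let $i<k$. Write $F$ for the acceptance probability of $X$ and $E$ for the probability of its cell. Within the cell, probabilities are nondecreasing in $\tau$. So $a$ earns at most

$$\Big(b(X)+\frac iD\Big)\Big(F-\frac{iE}k\Big)\le b(X)F+\frac{iF}D-\frac{iE}{4k}.$$

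Put weight $\vartheta=2i/(D(X-X^-))$ on $X^-$ and the rest on $X$. By Lemma 1(d), $\vartheta\le i/(4k)$. This mixture earns

$$b(X)F+\vartheta(X-X^-)F-\vartheta\, b(X^-)E\ \ge\ b(X)F+\frac{2iF}D-\frac{iE}{4k}.$$

Since $F\ge1/20$, the comparison follows.

While only $Q_0$ has been played, the level is $\zeta_0$. By (7), Lemma 2(a) and the comparison, no offer then earns more than $\frac14+\delta_0$. In round 2, offers above $Q_0$ trail it by at least 1, and offers below it trail by at least $1+\eta(\frac18-3d^2)$. So the firm plays only $Q_0$ through round $W/2$. After that, by induction on $t$, each unmarked offer trails some marked offer by at least $\eta(t-2)/(20D)-\eta=\Omega(m^{11})$. ∎

**Lemma 5.** *Let $1\le\ell\le3m+1$ and $t>W/2$. Suppose no offer of rank at least $\ell$ has been played before round $t$, and $z_{t-1}\le\zeta_{\ell-1}+d$. Then every offer of rank greater than $\ell$ trails $L_\ell$ by at least 2 in all rounds from $t$ to $(1+d^2/4)t$.*

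*Proof.* By Lemmas 2(a) and 3(a), such an offer trails by at least $\eta d^2(t-2)/2-\eta$ in round $t$. It recovers at most $\eta d^2t/4$ in the stated interval, and $\eta d^2t=\Omega(m^{38})$. ∎

### B.3 One Stage Exponentiates the Waiting Time

We call round $t$ *$j$-waiting with slack $\delta$*, where $0<\delta\le\delta_0$, if the following hold.

- The firm plays the pure strategy $Q_j$, this offer is settled, and no offer of greater rank has been played.
- We have $z_t\le\zeta_{3j}+d$ and $\varphi_{R_j}(z_t)=b(Q_j)+\delta$.
- The offer $R_j$ trails $Q_j$ by at least $1+\eta/8$.
- If $j\ge1$, then $C_j$ earns at most $b(Q_j)-h_j'/2$.

Round 2 is $0$-waiting with slack $\delta_0$.

**Lemma 6.** *Let round $t$ be $j$-waiting with slack $\delta$. The profile stays constant until $R_j$ is first played, in a round $t_R\ge t+1/(8\delta)$. Within $O(\delta^{-1/2})$ further rounds, in which only $Q_j$ and $R_j$ are played, $R_j$ is settled and has probability 1. At that point every offer of greater rank trails $R_j$ by at least 2.*

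*Proof.* While only $Q_j$ is played, the worker does not move. Offers above $Q_j$ stay unplayed, as does $C_j$. So do offers of rank greater than $3j+1$, by Lemmas 4 and 5. The offer $R_j$ gains $\eta\delta$ per round, which gives the bound on $t_R$.

In round $t_R$, the offer $C_j$ (if $j\ge1$) trails $Q_j$ by at least $1+\eta h_j'/(16\delta)$. Since $\delta^{-1/2}\ge m^{25}$, this is $1+\Omega(m^4\eta\,\delta^{-1/2})$. So $C_j$ is not played in the next $O(\delta^{-1/2})$ rounds. By Lemma 5, offers of rank greater than $3j+1$ trail $R_j$ by at least 2 throughout these rounds.

In these rounds $R_j$ has probability $\min(v_k,1)$, where $v_k=\frac12(1+s_k(R_j)-s_k(Q_j))$. The level is nondecreasing, so $v_k$ grows by at least $\eta\delta/2$ per round. After $\lceil\delta^{-1/2}\rceil$ rounds, the total probability given to $R_j$ is at least $\eta/5$, so $R_j$ is settled. Then $v_k$ grows by at least $\eta d/2$ per round, and it reaches 1 within $O(m^{11})$ rounds. ∎

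The first of these waits prepares all the pairs.

**Lemma 7.** *The level passes $\bar z$ before any offer of rank greater than 1 is played. For each pair $(X,X')$, the rounds $t\ge2$ with $z_t<\bar z$ contribute a short number $G_X=1-m^{-15}+O(m^{-19})$ to $s(X)-s(X')$. This number does not depend on the tuning.*

*Proof.* Apply Lemma 6 with $j=0$. When $R_0$ is settled, $\Phi_{R_0}(z_t)=1$, so $z_t=\zeta_1+O(m^{-3})>\bar z$.

The level equals $\zeta_0$ in rounds $2,\dots,t_R$, where $t_R=\lfloor W\rfloor+3$. After that, as long as the level stays below $\bar z$, equation (10) applies with $X=R_0$ and fixed $n$ and $q$. Here $q=\Theta(m^{24})$ counts the base thresholds of the cell of $Q_0$. They have equal probabilities, which are positive because $\Phi_{R_0}(\bar z)<1$. So the level rises by $\Theta(m^{14})$ times the probability of $R_0$.

Let $\beta_t=\varphi_{R_0}(z_t)-\frac14\in[\delta_0,1]$. For $t\ge t_R$, the probability of $R_0$ in round $t+1$ is at least $\eta\beta_t/2$. Hence $\beta_{t+2}=\Omega(m^4)\beta_t$ as long as $z_{t+2}<\bar z$. This can last only $O(1)$ rounds. Therefore

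$$H=\frac\eta N\sum_{t\ge2}(\bar z-z_t)_+=\frac\eta N(\bar z-\zeta_0)(W+O(1))=\frac{1-m^{-15}}J\big(1+O(1/W)\big),$$

and $H$ is short. By Lemma 2(c), $G_X=H\big(b(X)c(X)-b(X')c(X')\big)=H(J+O(1))$. ∎

The next lemma is the stable solution of the recurrence in [9, Lemmas 13–15], adapted to our cells.

**Lemma 8.** *Suppose that in round $t$ the offer $P_j$ is settled, no lower offer has been played before, all higher offers trail it by at least 1, and $s_t(P_j)-s_t(S_j)=1-2g_j$. If no offer below $S_j$ is played before round $t+i$, then*

$$z_{t+i}=y_j-\sigma\lambda_j^i,\qquad s_{t+i}(P_j)-s_{t+i}(S_j)=1-2g_j\lambda_j^i .$$

*Proof.* The case $i=0$ follows from (6). Assume the claim for $i$, and that no offer below $S_j$ is played in round $t+i$. The firm then plays $S_j$ with probability $g_j\lambda_j^i$ and $P_j$ otherwise. By Lemma 2(d), the score difference grows by $\eta h_j\lambda_j^i=2\sqrt{\kappa_j}\,g_j\lambda_j^i$, as required.

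Apply (10) with $n=\tilde n_j$ and with the $q=2\rho\tilde n_j$ used thresholds of the cell of $P_j$. By (4), the level rises by

$$N\eta S_jg_j\lambda_j^i\cdot\frac2{K+2}=\sqrt{\kappa_j}\,\sigma\lambda_j^i ,$$

again as required.

It remains to check that (10) is valid. The level stays in $[y_j-\sigma,y_j)$, so no other threshold enters. In total, each threshold in the cell of $P_j$ loses less than $\tilde n_j\sigma/(Nq)=\sigma K/(2N)$. By Lemma 1(a) and (c), each used threshold there started with more than this. ∎

We now describe how the firm moves to the first member of a pair.

**Lemma 9.** *Let $(X,X')$ be a pair of rank $\ell$, and write $L=L_{\ell-1}$. Suppose that in round $t_0$ no offer of rank at least $\ell$ has been played, $X$ trails $L$ by at least 2, and one of the following holds:*

- *$X=P_j$, and the firm plays the settled offer $R_{j-1}$ with probability 1;*
- *$X=Q_j$, and round $t_0$ satisfies the hypotheses of Lemma 8.*

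*Then we can choose $\theta_X$ so that there are rounds $t_0<t_X<t_X'\le t_X+O(m^{11})$, independent of $r_X$, with these properties.*

*(a) No offer of rank at least $\ell$ is played before round $t_X$. In rounds $t_X\le t<t_X'$, exactly $L$ and $X$ are played.*

*(b) In rounds $t_X<t\le t_X'$, the offer $X$ is settled. The level is $y_j-\sigma$ if $X=P_j$, and $\zeta_{3j}$ if $X=Q_j$.*

*(c) From round $t_X'$ on, all offers above $X$ trail it by at least 1. From round $t_X$ to round $(1+d^2/4)t_X$, all offers of rank greater than $\ell$ trail it by at least 2.*

*Proof.* Let $v_t=\frac12(1+s_t(X)-s_t(L))$ for $t\ge t_0$. Until an offer of rank at least $\ell$ is played, the level is $\zeta_{\ell-1}+O(m^{-3})$. By Lemma 2(b), $v_t$ then grows by $(1+o(1))\omega$ per round, starting from a negative value. The parameter $\theta_X$ adds $\theta_X$ to every term.

*Choosing $\theta_X$.* Continue this sequence indefinitely with $\theta_X=0$, and let $t_X$ be the last round in which it is nonpositive. Choose a multiple $\theta$ of $\omega/10$ that moves $v_{t_X}$ into $[0.2\omega,0.3\omega]$. Both $\theta$ and $\theta+\omega/2$ are allowed values of $\theta_X$. For both, $v_t<0$ when $t_0\le t<t_X$, and $v_{t_X}\ge0.2\omega>m^{-13}$.

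If the firm plays $X$ with probability $v_t$ and $L$ otherwise from round $t_X$ on, then $X$ is settled in round $t_X+1$. From then on, $v_t$ grows by exactly

$$\omega'=\tfrac12\eta\,(b(X)-b(L))=\Theta(m^{-11})$$

per round. The two candidate sequences differ by $\omega/2$, and $m^{-13}<\omega/2<\omega'/2$. So at most one of them has a term in $(1-m^{-13},1)$. Choose one that does not, and let $t_X'$ be its first round with $v_t\ge1$.

*No other offer interferes.* We check the condition of Claim 1 by induction over the rounds before $t_X'$.

- Offers of rank greater than $\ell$ are covered by Lemma 5. Applied in round $t_X$, that lemma also gives the second half of (c).
- Offers above $L$ trail $L$ by at least 1.
- The offer $X'$ trails $X$ by at least $G_X>1-m^{-13}\ge v_t$. This follows from Lemma 7, because by Lemma 2(c)–(e), $X$ earns at least as much as $X'$ at every level visited.
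- If $X=Q_j$, there remains $S_j$. In round $t_X$ it trails $L=P_j$ by at least $1-2g_j\ge1-v_{t_X}$. This difference falls by at most $\eta\rho$ per round, while $1-v_t$ falls by at least $\omega/2>\eta\rho$. So $S_j$ keeps trailing $L$ by at least $1-v_t$. In round $t_X'$ it still trails $L$ by $1-o(1)$.

This proves (a). Part (b) follows from Lemma 3 and (6). In round $t_X'$, the offer $L$ trails $X$ by at least 1, and every other marked offer above $X$ trails $L$. Together with Lemma 4, this gives the first half of (c). ∎

**Lemma 10.** *Let $1\le j\le m$, and suppose some round is $(j-1)$-waiting with slack $\delta$. There are short values of the four tuning parameters of stage $j$ for which a later round is $j$-waiting with a slack $\delta'$ satisfying*
$$0<\delta'\le2^{-2/\sqrt\delta}.$$

*Proof.* We drop the subscript $j$.

**Landing on the stable line.** Apply Lemma 6, and then Lemma 9 with $X=P$. This fixes $\theta_P$, and $t_P\ge1/(8\delta)$. Through round $t_P$ the level is at most $y-d$. By Lemmas 2(c), 2(d) and 7,

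$$s_{t_P'}(P)-s_{t_P'}(S)=r_P+G_P+\eta h\,(t_P'-t_P-1).$$

Choose $r_P$ to make this equal to $1-2g$. Then $r_P=m^{-15}+O(m^{-19})$, which is an allowed value. It is short because $t_P'-t_P=O(m^{11})$. Round $t_P'$ now satisfies the hypotheses of Lemma 8.

**Interrupting the convergence.** Apply Lemma 9 with $X=Q$, which fixes $\theta_Q$. Let $I=t_Q-t_P'$. By Lemma 9(c) for $P$,

$$I\ge d^2t_P/4-O(m^{11})\ge4/\sqrt\delta .$$

The level is $y-\sigma$ strictly between rounds $t_P$ and $t_P'$. It is $y-\sigma\lambda^i$ in round $t_P'+i$ for $0\le i\le I$, and it is $\zeta_{3j}$ after that. So Lemmas 2(c), 2(e) and 7 give

$$s_{t_Q'}(Q)-s_{t_Q'}(C)=r_Q+G_Q+\eta^3b(Q)\sigma\Big(t_P'-t_P-1+\sum_{i=0}^{I}\lambda^i\Big)+\eta h'(t_Q'-t_Q-1).$$

Choose $r_Q$ so that the right side would be $1-2g'$ if the sum ran to infinity. Again $r_Q=m^{-15}+O(m^{-19})$. It is short because its formula does not involve $I$. In round $t_Q'$ the firm therefore plays $C$ with probability $g'+\xi$ and $Q$ otherwise, where

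$$\xi=\frac{\eta^3b(Q)\sigma\lambda^{I+1}}{2(1-\lambda)},\qquad0<\xi\le\eta^3\sigma\lambda^I<g' .$$

**Turning the error into slack.** Apply (10) to round $t_Q'$, with $X=C$, $n=n'$ and $q=q'$. In round $t=t_Q'+1$ the level is

$$z_t=\zeta_{3j}+\chi(g'+\xi)=\zeta_{3j}+O(m^{-21}).$$

The formula is valid. No onset is crossed, and each used threshold in the cell of $Q$ had probability at least $3d/N$ and loses at most $2\eta g'=O(\eta^4d)$.

In round $t_Q'$, the offer $C$ earned $h'$ less than $Q$. Hence

$$\tfrac12\big(1+s_t(C)-s_t(Q)\big)=g'+\xi-\tfrac12\eta h'=\xi-g'<0 .$$

By Lemma 9(c), the firm plays the pure strategy $Q$ in round $t$, and $R$ trails $Q$ by at least 2. The payoff of $C$ has risen by

$$b(C)\frac{n'}N\chi(g'+\xi)\le(1+o(1))\,C\,b(C)\,\frac{h'}2<\frac{h'}2,$$

so it is still at most $b(Q)-h'/2$. Finally, the first equation of (6) gives

$$\delta':=\varphi_R(z_t)-b(Q)=b(R)\frac{n(R)}N\chi\,\xi\in(0,\lambda^I].$$

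Since $\lambda^2<\frac12$ and $I\ge4/\sqrt\delta$, we get $\delta'\le2^{-2/\sqrt\delta}\le\delta_0$. So round $t$ is $j$-waiting with slack $\delta'$. ∎

### B.4 The Lower Bound

*Proof of Theorem 2.* Start from round 2 and apply Lemma 10 for $j=1,\dots,m$. This gives short values to all tuning parameters, so every entry of the reference points and initial strategies is short. The successive slacks satisfy

$$\delta_j^{-1/2}\ge2^{\delta_{j-1}^{-1/2}},$$

and hence $\delta_m^{-1/2}\ge\operatorname{tow}(m)$.

Apply Lemma 6 once more. The offer $R_m$ is first played in a round $t_R\ge1/(8\delta_m)\ge\operatorname{tow}(m)$. It is settled and has probability 1 in some round $T\ge t_R$ with $T=(1+o(1))t_R$. By Lemma 2(a), $Z$ trails $R_m$ by at least $0.116\,\eta(t_R-2)$ in round $t_R$. So it trails by at least $0.115\,\eta T$ in round $T$.

While the firm plays only $R_m$, it earns $\frac12$, and the level stays at $\zeta_{3m+1}+o(1)$. By (3) and $b(Z)=1-o(1)$, the offer $Z$ then earns between $0.603$ and $0.604$. Through round $2T$, therefore, $Z$ still trails $R_m$ by at least $0.011\,\eta T\ge1$. Unmarked offers and offers above $R_m$ are not played either.

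So in each of the rounds $T,\dots,2T$ the firm plays $R_m$, although switching to $Z$ would gain it more than $\frac1{10}$. ∎
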